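# Efficient curvature estimation for parabolic SPDEs with Lévy noise based on a distribution-free log-linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear parabolic SPDE on an interval is observed at $n$ times and $m$ sites. For Gaussian noise and $m=O(n^\rho)$, $\rho<1/2$, Bibinger and Bossert proved a bivariate central limit theorem for least squares estimators in a log-linear model. We prove a feasible central limit theorem with the same rate $\sqrt{nm}$ for Lévy white noise with unknown characteristics and, on equidistant grids, for any relation between $n$ and $m$. It covers every Lévy noise with a Gaussian component, without conditions on jump activity, symmetry or moments. It also covers pure-jump noise such as stable noise of any index. Whenever a Gaussian component is present, the curvature parameter can be estimated with the Cramér–Rao variance of the model without jumps. This lowers the variance factor from about $2.36$ to $2$.

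## 1 Introduction

Inference for discretely observed stochastic partial differential equations (SPDEs) has grown around quadratic variations, see Bibinger and Trabs (2020), Cialenco and Huang (2020) and Chong (2020). Bibinger and Bossert (2022), henceforth BB, noticed that logarithmic realized volatilities are nearly linear in the spatial variable. Their Theorem 3 is a central limit theorem (clt) for the estimated slope and intercept. It requires Gaussian noise and $m=O(n^\rho)$ with $\rho<1/2$. Its covariance matrix is $\Gamma\pi\approx2.36$ times the inverse design matrix.

Hildebrandt and Trabs (2021) treat other relations between $n$ and $m$. Bossert (2023) and Tonaki et al. (2026) treat several space dimensions. All of these assume Gaussian noise. The efficiency theory of Castruccio (2026) concerns Gaussian fields that are equally smooth in all directions, which excludes parabolic equations. Schroers (2024) allows jumps, but for a known generator and a Hilbert-space-valued driver, which rules out white noise, and his clt needs summable jumps. Such a restriction is familiar: Jacod and Reiß (2014) proved that the volatility of a Lévy process cannot be estimated uniformly at the parametric rate once the jump activity exceeds one. We show that the slope of the log-linear model meets no such barrier.

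We consider on $[0,1]^2$ the equation
$$
dX_t(y)=\big(\theta_2\partial_y^2+\theta_1\partial_y+\theta_0\big)X_t(y)\,dt+e^{-\kappa y/2}\,dL_t(y),\qquad \kappa=\theta_1/\theta_2, \tag{1}
$$
with $\theta_2>0$, Dirichlet boundary conditions and $X_0=\xi$. Here $L$ is a Lévy white noise. It takes independent values on disjoint sets, and $\mathbb E e^{\mathrm iuL(A)}=e^{|A|\Psi(u)}$ with
$$
\Psi(u)=\mathrm iub-\tfrac12\sigma^2u^2+\int\big(e^{\mathrm iuz}-1-\mathrm iuz\mathbf 1_{|z|\le1}\big)\,\nu(dz).
$$
The Brownian motion in BB is cylindrical in $L^2([0,1],e^{\kappa y}dy)$, so their model is (1) with $b=0$ and $\nu=0$. We follow them in calling $\kappa$ the *curvature* and $\sigma_0^2=\sigma^2/\sqrt{\theta_2}$ the *normalized volatility*. All of $\theta_0,\theta_1,\theta_2,b,\sigma,\nu$ are unknown.

Let $p(t,y)=(4\pi\theta_2t)^{-1/2}e^{-y^2/(4\theta_2t)}\mathbf 1_{t>0}$, let $c_0=\theta_0-\theta_1^2/(4\theta_2)$, and set
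$$
g_t(y,u)=e^{c_0t}\sum_{l\in\mathbb Z}\big(p(t,y-u+2l)-p(t,y+u+2l)\big).
$$
The mild solution is $X_t(y)=e^{-\kappa y/2}Z(t,y)$, where
$$
Z(t,y)=\int_0^1g_t(y,u)e^{\kappa u/2}\xi(u)\,du+\int_{[0,1]^2}g_{t-t'}(y,u)\,L(dt',du). \tag{2}
$$
This is well defined at each point, since the kernel is square integrable and only finitely many jumps exceed one in modulus. See Chong et al. (2019) for path properties. We observe $X_{t_i}(y_j)$ for $t_i=i\Delta_n$, $\Delta_n=1/n$, $1\le i\le n$ and $1\le j\le m$.

**Assumption 1.** We have $nm\to\infty$, $m\ge2$ and $\delta\le y_1<\dots<y_m\le1-\delta$ for a fixed $\delta\in(0,1/2)$. The quantity $m\min_j(y_{j+1}-y_j)$ is bounded away from zero. One of the following holds:

- (T) $m^2/n\to0$;
- (S) $m^2/n\to\infty$;
- (B) $m^2/n$ has a limit in $(0,\infty)$.

In (S) and (B), the sites are equidistant with $y_1=\delta$ and $y_m=1-\delta$.

Thus $m$ may stay bounded in (T), and $n$ may stay bounded in (S). We measure the small-scale size of the noise by a version of the function of Pruitt (1981),
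$$
H(s)=\frac{\sigma^2}{s^2}+\int_{|z|\le1}\Big(1\wedge\frac{z^2}{s^2}\Big)\nu(dz).
$$

**Assumption 2.** The initial value is independent of $L$, and $\sup_y\mathbb E|\xi(y)|<\infty$. Moreover, $H(1)>0$, and there are $\beta\in(0,2]$ and $C_H<\infty$ with
$$
H(\lambda s)\le C_H\lambda^{-\beta}H(s),\qquad s>0,\ \lambda\ge1. \tag{3}
$$

If $\sigma>0$, then $\sigma^2\le s^2H(s)\le H(1)$, so **(3) holds with $\beta=2$ for every Lévy measure**. If $\sigma=0$, it holds for instance when $\nu(|z|>s)\asymp s^{-\beta}$ as $s\to0$. This includes stable, tempered stable and normal inverse Gaussian noise. Conditions of this type describe small-time stochastic compactness, see Maller and Mason (2010). The condition on $\xi$ is implied by the one in BB.

Section 2 introduces the estimator and states the clt. Section 3 treats efficiency and the volatility parameter, and compares the results with those of BB. Section 4 contains the proofs.

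## 2 Distribution-free log-linear model and robust estimation

Realized volatilities are fragile under jumps. A unit jump at distance $d\gg\sqrt{\Delta_n}$ from a site produces a sum of squared increments of order $\Delta_nd^{-4}$. For $d\asymp1/m$, this exceeds the whole Gaussian contribution, which is of order $\sqrt n$, once $m\gg n^{3/8}$. We therefore keep the log-linear idea of BB but change the response and the contrast.

**Example 1.** Let $R_j=\alpha-\kappa y_j+\varepsilon_j$, with i.i.d. errors of unknown law. Robust regression (Huber, 1973) with a bounded increasing score $\psi$ estimates $(\kappa,\alpha+c)$, where $\mathbb E\psi(\varepsilon_1-c)=0$. The error law shifts the intercept and leaves the slope alone. This fact also underlies adaptive estimation of slopes (Bickel, 1982).

By (2), the factor $e^{-\kappa y/2}$ multiplies a field whose local behaviour is the same at all interior sites. To isolate that behaviour we use filters, as Istas and Lang (1997) do for Gaussian processes. For moving averages with infinite variance, the use of bounded functions and of higher-order differences is known from Pipiras and Taqqu (2003) and Basse-O'Connor et al. (2017).

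Fix an integer $k\ge6/\beta$. A nonzero real polynomial $a(z_1,z_2)=\sum_la_lz_1^{l_1}z_2^{l_2}$ is an *admissible filter* if

- in (T), it depends on $z_1$ only and is divisible by $(1-z_1)^k$;
- in (S), it depends on $z_2$ only and is divisible by $(1-z_2)^{2k}$;
- in (B), it is divisible by one of these two powers.

Put
$$
Y_{ij}=\sum_la_lX_{t_{i+l_1}}(y_{j+l_2}),\qquad 1\le i\le n'=n-\deg_{z_1}a,\quad 1\le j\le m'=m-\deg_{z_2}a.
$$
The number $N=n'm'$ of these variables satisfies $N/(nm)\to1$. For a fixed $K\ge1$, let
$$
\ell(u)=(K+1)\log(K+e^u)-u,\qquad \psi(u)=\ell'(u)=\frac{K(e^u-1)}{K+e^u}.
$$
Our estimator is
$$
(\hat\kappa,\hat\alpha)=\operatorname*{arg\,min}_{(\kappa',\alpha')\in\mathbb R^2}\ \sum_{i,j}\ell\big(\log Y_{ij}^2+\kappa'y_j-\alpha'\big). \tag{4}
$$
This is a Student quasi-likelihood estimator. The $Y_{ij}$ are almost surely nonzero (Section 4.1), so the contrast is strictly convex and coercive.

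We estimate the variance by blocking, following Carlstein (1986). Partition the index set into rectangles $B$ with sides $\lceil\sqrt{n'}\rceil$ and $\lceil\sqrt{m'}\rceil$, allowing smaller ones at the upper edges. With $\hat\varepsilon_{ij}=\log Y_{ij}^2+\hat\kappa y_j-\hat\alpha$, set
$$
\hat\tau^2=\frac1N\sum_B\Big(\sum_{(i,j)\in B}\psi(\hat\varepsilon_{ij})\Big)^2,\qquad
\hat d=\frac1N\sum_{i,j}\psi'(\hat\varepsilon_{ij}),\qquad \hat v=\frac{\hat\tau^2}{\hat d^{\,2}}.
$$
Finally, let $w_j=(y_j,-1)^\top$, $V_m=m^{-1}\sum_jw_jw_j^\top$ and $\varsigma_m^2=m^{-1}\sum_j(y_j-\bar y)^2$, where $\bar y$ is the mean of the sites.

**Theorem 1.** *Under Assumptions 1 and 2, and for any admissible filter, $\hat v$ and $1/\hat v$ are bounded in probability. With the deterministic numbers $\alpha_N$ defined in (13),*
$$
\sqrt{\frac{nm}{\hat v}}\;V_m^{1/2}\begin{pmatrix}\hat\kappa-\kappa\\ \hat\alpha-\alpha_N\end{pmatrix}\xrightarrow{d}\mathcal N(0,I_2). \tag{5}
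$$
*In particular, $\varsigma_m\sqrt{nm/\hat v}\,(\hat\kappa-\kappa)\xrightarrow{d}\mathcal N(0,1)$.*

The resulting confidence intervals for $\kappa$ use no information on the noise beyond a lower bound for $\beta$. On equidistant grids they need no relation between $n$ and $m$ either. Take $a=(1-z_1)^k$ if $m^2\le n$, and $a=(1-z_2)^{2k}$ otherwise. Every subsequence then has a further subsequence to which Theorem 1 applies, so (5) holds whenever $nm\to\infty$ and $m\ge2$.

The proof relies on the spatial homogeneity of $L$. It does not cover compound Poisson or gamma noise without a Gaussian part, since these violate (3).

## 3 Efficiency and volatility estimation

### 3.1 Noise with a Gaussian component

If $\sigma>0$, we may take $k=3$, and jumps have no first-order effect on curvature estimation.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\sigma>0$ and an arbitrary Lévy measure $\nu$.*

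*(i) We have $\hat v\to v(a,K)$ in probability, for a constant that does not depend on $(b,\sigma,\nu)$. In (T) and (S), it depends on no unknown parameter. In each regime, $\inf_{a,K}v(a,K)=2$.*

*(ii) There is a randomized estimator $\tilde\kappa$, constructed from the data and the sequence of designs only, such that in every such model*
$$
\varsigma_m\sqrt{nm}\,(\tilde\kappa-\kappa)\xrightarrow{d}\mathcal N(0,2).
$$

The estimator in (ii) selects $(a,K)$ from a slowly growing list. We prove that a suitable speed of growth exists, but do not quantify it. The next result provides the benchmark.

**Proposition 3.** *Let Assumption 1 hold with $b=0$, $\nu=0$, $\xi=0$ and $\sigma>0$, and let $\theta_2$ and $c_0$ be known. The Fisher information of the observations for $(\kappa,\log\sigma^2)$ is $\frac{nm}{2}(V_m+o(1))$.*

Since $(V_m^{-1})_{11}=\varsigma_m^{-2}$, the variance in Theorem 2(ii) is the Cramér–Rao bound of this Gaussian submodel. We make no optimality claim for $\sigma=0$.

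### 3.2 The intercept

In general, $\alpha_N$ is a logarithmic scale of the filtered field. It can be converted into a model parameter under further conditions. In regime (T), let $\phi^1(t,y)=\sum_la_lp(t+l_1,y)$, computed with $\theta_2=1$. Let $S_\beta$ have characteristic function $e^{-|u|^\beta/2}$. Define the known constant $\gamma_\beta$ and the estimator $\hat\sigma_0^2$ by
$$
\mathbb E\,\psi\big(\log(\|\phi^1\|_{L^\beta}^2S_\beta^2)-\gamma_\beta\big)=0,\qquad
\log\hat\sigma_0^2=\hat\alpha-(3/\beta-1)\log\Delta_n-\gamma_\beta .
$$

**Corollary 4.** *In regime (T) of Theorem 1, assume one of the following.*

*(a) $\sigma>0$, $\beta=2$, and for some $r\in[1,2]$ we have $\int_{|z|\le1}|z|^r\nu(dz)<\infty$ and $m=o(n^{2-3r/2})$.*

*(b) $\Psi(u)=-|\sigma_\beta u|^\beta/2$ with $\sigma_\beta>0$ and known $\beta\in[1,2)$. In this case put $\sigma_0^2=\sigma_\beta^2\theta_2^{1/\beta-1}$.*

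*Then (5) holds with $\log\hat\sigma_0^2-\log\sigma_0^2$ in place of $\hat\alpha-\alpha_N$.*

### 3.3 Comparison of asymptotic variances

For summable jumps, and in particular for $\nu=0$, case (a) covers all $m=o(\sqrt n)$. It therefore contains the setting of BB. If the sites become uniformly distributed on $[\delta,1-\delta]$, the limiting covariance of $\sqrt{nm}\,(\hat\kappa-\kappa,\log\hat\sigma_0^2-\log\sigma_0^2)$ is
$$
\frac{v(a,K)}{(1-2\delta)^2}\begin{pmatrix}12&6\\6&4(1-\delta+\delta^2)\end{pmatrix}.
$$
Theorem 3 of BB has this matrix with $\Gamma\pi$ in place of $v(a,K)$. By Theorem 2(i), a fixed choice of $(a,K)$ brings the factor arbitrarily close to $2$, a reduction of about 15 percent. For the curvature, the factor $2$ is attained in all three regimes and for every Lévy measure.

## 4 Proofs of the theorems

### 4.1 Preliminaries

**Uniformity.** Let $\mathcal M_J$ be the class of models satisfying Assumption 2 with the given $\beta$, with $\nu([-J,J]^c)=0$, and with
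$$
|\theta_0|,\ |\theta_1|,\ \theta_2^{\pm1},\ |b|,\ H(1)^{\pm1},\ C_H,\ \nu([-1,1]^c),\ \sup_y\mathbb E|\xi(y)|\ \le J.
$$
We prove Theorem 1 for models that may vary along the sequence of designs within one class $\mathcal M_J$. This covers any fixed model. Indeed, deleting its jumps of modulus above $J$ changes the data with probability at most $\nu([-J,J]^c)$, and does not change $\alpha_N$. The constants $c,C$ below are uniform over $\mathcal M_J$ and along the sequence of designs.

An infinitely divisible law with a Gaussian part or an infinite Lévy measure has no atoms (Sato, 1999, Theorem 27.4). By (3), $H$ is unbounded, so $\sigma>0$ or $\nu$ is infinite. Given $\xi$, each $Y_{ij}$ is a constant plus the integral of a nonzero kernel against $L$. Hence $Y_{ij}\neq0$ almost surely.

**Kernels.** For $x=(t,y)$, put $\|x\|=|t|^{1/2}+|y|$. Balls of radius $M$ have area proportional to $M^3$. The function $p$ is smooth off the origin, and by homogeneity
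$$
|\partial_t^q\partial_y^{q'}p(x)|\le C\|x\|^{-1-2q-q'}. \tag{6}
$$
Fix $\chi\in C_c^\infty((-1,1)\times(-\delta,\delta))$ equal to one near the origin, and let $\bar p=e^{c_0t}\chi p$. Then $\bar p$ also satisfies (6). The function
$$
\tilde g(t,y,u)=g_t(y,u)-\bar p(t,y-u)
$$
is smooth with bounded derivatives on $[-1,1]\times[\delta,1-\delta]\times[0,1]$. This is because every term of $g$ other than $p(t,y-u)$ has a spatial argument of modulus at least $\delta$.

**Scales.** Let $\varrho=\min(\sqrt{\Delta_n},1/m)$, so that $\varrho\to0$ and $N\le\varrho^{-3}$. Define $s_N$ by $\varrho^3H(s_N)=1$. Since $cs^{-\beta}\le H(s)\le Cs^{-2}$ for $s\le1$, and $k\ge6/\beta$,
$$
c\varrho^{k/2}\le c\varrho^{3/\beta}\le s_N\le C\varrho^{3/2}. \tag{7}
$$
With $h=y_2-y_1$, define
$$
\mathcal AG(t,y)=\sum_la_le^{-\kappa l_2h/2}G(t+l_1\Delta_n,y+l_2h).
$$
Then $e^{\kappa y_j/2}Y_{ij}=\mathcal AZ(t_i,y_j)$. The points used in $\mathcal AG(x)$ lie in a rectangle of diameter at most $C\varrho$ with corner $x$. Writing differences of $e^{-\kappa y/2}G$ as integrals of derivatives, admissibility gives
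$$
|\mathcal AG(x)|\le C\varrho^{2k}\max_{2q+q'\le2k}\ \sup|\partial_t^q\partial_y^{q'}G|, \tag{8}
$$
with the supremum taken over that rectangle.

**A stationary field.** Write $L=L^\circ+L^>$, where $L^>$ consists of the jumps of modulus above one. Extend $L^\circ$ to a Lévy white noise on $\mathbb R^2$, and put
$$
\bar Z(x)=\int\bar p(x-x')\,L^\circ(dx'),\qquad \eta_{ij}=\frac{\varrho}{s_N}\,\mathcal A\bar Z(t_i,y_j).
$$
All $\eta_{ij}$ have exactly the same law. This is why no bias expansion will be needed.

Let $x_{ij}=(t_i/\varrho^2,y_j/\varrho)$ and $\phi_N(t,y)=\varrho\,(\mathcal A\bar p)(\varrho^2t,\varrho y)$. The offsets $o_{l,N}=(l_1\Delta_n/\varrho^2,l_2h/\varrho)$ are bounded. By (6) and (8), there is $C_0\geq1$ such that
$$
|\phi_N(x)|\le C\sum_l\|x+o_{l,N}\|^{-1}\ \text{ for all }x,\qquad |\phi_N(x)|\le C\|x\|^{-1-2k}\ \text{ for }\|x\|\ge C_0. \tag{9}
$$
Since $\beta(2k+1)/4>3$, the functions $|\phi_N|^q$ are uniformly integrable, with uniformly small tails, for each $q\in[\beta/4,2]$.

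After the change of variables $(t,y)\mapsto(\varrho^2t,\varrho y)$, the noise $L^\circ/s_N$ has Gaussian variance $\sigma_N^2=\varrho^3\sigma^2/s_N^2$. Its Lévy measure $\nu_N$ is the image of $\varrho^3\nu|_{[-1,1]}$ under $z\mapsto z/s_N$. By the choice of $s_N$,
$$
\pi_N=\sigma_N^2\delta_0+(1\wedge z^2)\nu_N
$$
is a probability measure. Let $[z]$ be the projection of $z$ onto $[-1,1]$. The rescaled noise is the sum of a drift $b_N$ and a noise $\Lambda_N$ with exponent
$$
\Psi_N(u)=\int\frac{e^{\mathrm iuz}-1-\mathrm iu[z]}{1\wedge z^2}\,\pi_N(dz),
$$
where the integrand is $-u^2/2$ at $z=0$.

We have $|b_N|\le C/s_N$, because $\nu_N$ is carried by $\{|z|\le1/s_N\}$ and $\nu_N(|z|>1)\le1$. Also,
$$
\int\phi_N=\varrho^{-2}a(1,e^{-\kappa h/2})\int\bar p=O(\varrho^{2k-2}).
$$
With (7) and $k\ge3$, this yields
$$
\eta_{ij}=\mu_N+\int\phi_N(x_{ij}-x)\,\Lambda_N(dx),\qquad \mu_N=b_N\int\phi_N\to0. \tag{10}
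$$
For $\lambda\ge1$, condition (3) gives
$$
\pi_N(|z|>\lambda)\le\varrho^3H(\lambda s_N)\le C\lambda^{-\beta}. \tag{11}
$$
Hence $\int|z|^{\beta/2}\pi_N(dz)\le C$. Splitting the integral defining $\Psi_N$ at $|z|=1$, we obtain
$$
|\Psi_N(u)|\le C\big(|u|^{\beta/2}+u^2\big). \tag{12}
$$

**The intercept.** Put
$$
f(u)=\psi(\log u^2)=\frac{K(u^2-1)}{K+u^2},\qquad f_1(u)=\psi'(\log u^2)=\tfrac12uf'(u).
$$
Both functions are even and bounded, with bounded derivatives. The map $\omega\mapsto\mathbb Ef(e^{-\omega/2}\eta_{11})$ decreases strictly from $K$ to $-1$. Let $\omega_N$ be its zero, and define
$$
\alpha_N=2\log(s_N/\varrho)+\omega_N,\qquad F_N(u)=f(e^{-\omega_N/2}u). \tag{13}
$$
Then $\mathbb EF_N(\eta_{ij})=0$ for all $i,j$.

### 4.2 Proof of Theorem 1

**Step 1: Approximation by the stationary field.** We claim that
$$
N^{-1/2}\sum_{i,j}\mathbb E\Big[1\wedge\Big|\frac{\varrho}{s_N}e^{\kappa y_j/2}Y_{ij}-\eta_{ij}\Big|\Big]\to0. \tag{14}
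$$
On $(0,1]\times[\delta,1-\delta]$ we have $Z-\bar Z=R_1+R_2+R_3+R_4$. Here $R_1$ is the first term in (2), and
$$
R_2=\int_{[0,1]^2}\tilde g(t-t',y,u)L(dt',du),\quad
R_3=-\int_{t'<0}\bar p(x-x')L^\circ(dx'),\quad
R_4=\int_{[0,1]^2}\bar p(x-x')L^>(dx').
$$
Apply (8) to the kernels. For $R_2$, the filtered kernel is $O(\varrho^{2k})$. In $R_1$ and $R_3$, the integration point $x'$ has time coordinate at most zero, and $t_i\ge\varrho^2$. The filtered kernels are therefore bounded by $C\varrho^{2k}\|(t_i,y_j)-x'\|^{-1-2k}$.

In $\mathcal M_J$, we have $\mathbb E|\int\varphi\,dL|\le C(\|\varphi\|_{L^1}+\|\varphi\|_{L^2})$, and likewise for $L^\circ$. Together with the bound on $\mathbb E|\xi|$ and (7), this gives
$$
\frac{\varrho}{s_N}\,\mathbb E|\mathcal A(R_1+R_2+R_3)(t_i,y_j)|\le C\frac{\varrho^{2k+1}}{s_Nt_i^k}\le C\Big(\frac{\varrho^{3/2+1/k}}{t_i}\Big)^k.
$$
Since $n^{-1}\sum_i1\wedge(\epsilon/t_i)^k\le C\epsilon$, these terms contribute at most $C\sqrt N\varrho^{3/2+1/k}\le C\varrho^{1/k}$ to (14).

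For $R_4$, use $1\wedge|u|\le|u|^{\beta/4}$ and subadditivity of this power over the jumps. By (7),
$$
\mathbb E\Big[1\wedge\frac{\varrho}{s_N}|\mathcal AR_4(t_i,y_j)|\Big]\le\varrho^3s_N^{-\beta/4}\int|\phi_N|^{\beta/4}\int_{|z|>1}|z|^{\beta/4}\nu(dz)\le C\varrho^{9/4}. \tag{15}
$$
This proves (14).

**Step 2: Subsequential limits.** It suffices to prove the theorem along a further subsequence of any given subsequence. By (11), we may assume that $\pi_N$ converges weakly to a probability measure $\sigma_*^2\delta_0+(1\wedge z^2)\nu_*$. Then $\Psi_N$ converges locally uniformly to the exponent of a noise $\Lambda$, which also satisfies (12). For $s\le1$,
$$
\frac{\sigma_*^2}{s^2}+\int\Big(1\wedge\frac{z^2}{s^2}\Big)\nu_*(dz)=\lim\varrho^3H(ss_N)\ge cs^{-\beta}.
$$
So $\sigma_*>0$ or $\nu_*$ is infinite. We may also assume that $\theta_2$ converges and that $V_m\to V$. The spacing condition keeps $\det V_m=\varsigma_m^2$ away from zero, so $V$ is positive definite.

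Let $\mathbb L$ be the lattice of finite limits of $x_{ij}-x_{i'j'}$ at fixed index lags. In (B), it has rank two. In (T), it is $\mathbb Z\times\{0\}$, and the distances between points with $j\ne j'$ tend to infinity uniformly. In (S), it is $\{0\}\times(1-2\delta)\mathbb Z$, and the same holds for $i\ne i'$.

The offsets $o_{l,N}$ converge to distinct points $o_l\in\mathbb L$, and $\phi_N\to\phi=\sum_la_lp(\cdot+o_l)$ almost everywhere. Define
$$
\eta_x^*=\int\phi(x-x')\,\Lambda(dx'),\qquad x\in\mathbb L.
$$
Let $\eta_{ij}^M$ and $\eta_x^{*M}$ be obtained by restricting the kernels $\phi_N$ and $\phi$ to the ball of radius $M$.

By (9), (10) and (12), Vitali's theorem applies to the logarithms of the joint characteristic functions. Thus the laws of $(\eta_{ij})$ and $(\eta^M_{ij})$ at finitely many lags in $\mathbb L$ converge to those of $(\eta^*_x)$ and $(\eta_x^{*M})$. The variable $\eta_0^*$ has no atoms. By strict monotonicity, $\omega_N\to\omega\in\mathbb R$. Hence $F_N\to F=f(e^{-\omega/2}\,\cdot)$ uniformly, with bounded Lipschitz constants, and
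$$
d:=\mathbb Ef_1(e^{-\omega/2}\eta_0^*)>0.
$$

**Step 3: Local dependence.** We have $1\wedge z^2\le C\int_0^1(1-\cos uz)\,du$, and $|1-e^w|\le|w|$ if $\operatorname{Re}w\le0$. For $M\ge C_0$, (9) and (12) therefore give
$$
\mathbb E\big[1\wedge|\eta_{ij}-\eta^M_{ij}|^2\big]\le C\int_{\|x\|>M}\|x\|^{-\beta(2k+1)/2}dx\le CM^{-3-\beta/2}.
$$
Let $G$ be bounded and Lipschitz. The variable $G(\eta_{ij}^{2M})-G(\eta_{ij}^M)$ has second moment at most $CM^{-3-\beta/2}$. It is independent of all but $CM^3$ of its counterparts, since the $x_{ij}$ are uniformly separated. Sum over the radii $M,2M,4M,\dots$ with Minkowski's inequality. For every index set $B$ and all weights $|c_{ij}|\le1$, we get
$$
\operatorname{Var}\Big(\sum_{(i,j)\in B}c_{ij}\big(G(\eta_{ij})-G(\eta_{ij}^M)\big)\Big)\le C|B|M^{-\beta/2}. \tag{16}
$$
In particular, $\operatorname{Var}\big(\sum_Bc_{ij}G(\eta_{ij})\big)\le C|B|$. Both bounds also hold for $\eta^*$.

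For fixed $M$, the centered variables $\zeta_{ij}^M=F_N(\eta_{ij}^M)-\mathbb EF_N(\eta_{ij}^M)$ are bounded and have a dependency graph of bounded degree. Every cumulant of a sum of $N$ such variables is $O(N)$ (Janson, 1988).

Eventually, their covariances vanish except at finitely many lags in $\mathbb L$. Along these lags $w_j-w_{j'}\to0$, and the corresponding sides of the index set tend to infinity. Thus the covariance matrix of $N^{-1/2}\sum w_j\zeta_{ij}^M$ tends to $\tau_M^2V$, where
$$
\tau_M^2=\sum_{x\in\mathbb L}\operatorname{Cov}\big(F(\eta_0^{*M}),F(\eta_x^{*M})\big).
$$
The higher cumulants tend to zero, so the limit law is $\mathcal N(0,\tau_M^2V)$. By (16), $\tau_M$ converges to some $\tau<\infty$ as $M\to\infty$, and
$$
N^{-1/2}\sum_{i,j}w_jF_N(\eta_{ij})\xrightarrow{d}\mathcal N(0,\tau^2V),\qquad
\tau^2=\lim_{B\uparrow\mathbb L}\frac1{|B|}\operatorname{Var}\Big(\sum_{x\in B}F(\eta_x^*)\Big), \tag{17}
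$$
the last limit being taken along boxes.

**Step 4: $\tau>0$.** If $\nu_*=0$, then $\eta^*$ is centered Gaussian. Since $F$ is even, its Hermite expansion shows that all covariances are nonnegative. Hence $\tau^2\ge\operatorname{Var}F(\eta_0^*)>0$.

Now let $\nu_*\ne0$. Put $\bar F(u)=\mathbb EF(\eta_0^*+u)$. This function is Lipschitz, satisfies $\bar F<K$, and tends to $K$ as $|u|\to\infty$. Define
$$
\Theta(x',z)=\sum_{x\in\mathbb L}\big(\bar F(z\phi(x-x'))-\bar F(0)\big).
$$
By (9), the series converges uniformly for bounded $x'$ and $z$. It is continuous where $x'\notin\mathbb L$.

Let $E_1$ be a small closed rectangle near the origin that does not contain it. Let $E_2$ be a compact interval in $\mathbb R\setminus\{0\}$. The numbers $\Pi_x$, $x\in\mathbb L$, of jumps of $\Lambda$ with position in $x+E_1$ and size in $E_2$ are i.i.d. Poisson variables. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) gives
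$$
\operatorname{Cov}(F(\eta_x^*),\Pi_0)=\int_{E_1\times E_2}\big(\bar F(z\phi(x-x'))-\bar F(0)\big)\,dx'\,\nu_*(dz).
$$
These covariances are absolutely summable. By stationarity, the Cauchy–Schwarz inequality for $\sum_BF(\eta^*_x)$ and $\sum_B\Pi_x$ yields
$$
\Big(\int_{E_1\times E_2}\Theta\,dx'\,d\nu_*\Big)^2\le\tau^2\,|E_1|\,\nu_*(E_2).
$$

Suppose $\tau=0$, and fix $z\ne0$ in the support of $\nu_*$. By continuity, $\Theta(x',z)=0$ for all small $x'\ne0$. We compare the limits along $x'=(-t,0)$ and $x'=(t,0)$ as $t\downarrow0$.

If $x=-o_l$ with $a_l\ne0$, then $\phi(x-x')$ equals $a_lp(-x')$ plus a function continuous at $x'=0$. Thus $\bar F(z\phi(x-x'))$ tends to $K$ along the first path, and to a value below $K$ along the second. All other terms of $\Theta$ are continuous at $x'=0$. The two limits of $\Theta$ therefore differ, a contradiction.

**Step 5: The estimator.** Let $\varepsilon_{ij}=\log Y_{ij}^2+\kappa y_j-\alpha_N$. By (14) and (17),
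$$
S_N=N^{-1/2}\sum_{i,j}w_j\psi(\varepsilon_{ij})\xrightarrow{d}\mathcal N(0,\tau^2V).
$$
By (14) and the variance bound after (16), $N^{-1}\sum w_jw_j^\top\psi'(\varepsilon_{ij})\to dV$ in probability. Since $\psi''$ is bounded, for each $u\in\mathbb R^2$,
$$
\sum_{i,j}\big(\ell(\varepsilon_{ij}+w_j^\top u/\sqrt N)-\ell(\varepsilon_{ij})\big)=u^\top S_N+\tfrac d2\,u^\top Vu+o_{\mathbb P}(1).
$$
For convex functions with such a pointwise expansion, with $S_N$ tight and $dV$ positive definite, the minimizer equals $-(dV)^{-1}S_N+o_{\mathbb P}(1)$ (Hjort and Pollard, 1993). Therefore
$$
\sqrt N\,(\hat\kappa-\kappa,\ \hat\alpha-\alpha_N)^\top\xrightarrow{d}\mathcal N(0,vV^{-1}),\qquad v=\tau^2/d^2\in(0,\infty). \tag{18}
$$

**Step 6: The variance estimator.** By (18), $\max|\hat\varepsilon_{ij}-\varepsilon_{ij}|=O_{\mathbb P}(N^{-1/2})$, so $\hat d\to d$ in probability. The quantity $\hat\tau$ is a seminorm of the array $(\psi(\hat\varepsilon_{ij}))$, and the blocks satisfy $\max|B|\le4\sqrt N$. We replace this array in three stages.

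1. Passing to $\psi(\varepsilon_{ij})$ changes the seminorm by $O_{\mathbb P}((\max|B|/N)^{1/2})$.
2. Passing to $F_N(\eta_{ij})$ changes it by at most $N^{-1/2}\sum|\psi(\varepsilon_{ij})-F_N(\eta_{ij})|$, which is $o_{\mathbb P}(1)$ by (14).
3. Passing to $\zeta^M_{ij}$ changes it by a variable with second moment at most $CM^{-\beta/2}$, by (16).

For fixed $M$, the mean of $N^{-1}\sum_B(\sum_B\zeta^M_{ij})^2$ tends to $\tau_M^2$, because only $o(N)$ dependent pairs lie in different blocks. Each block sum has fourth moment $O(|B|^2)$ and is independent of all but boundedly many others. The variance is thus $O(\max|B|/N)$.

Letting $M\to\infty$ gives $\hat\tau\to\tau$, and hence $\hat v\to v$, in probability. Together with (18), this proves the theorem. $\square$

### 4.3 Proof of Theorem 2

**(i)** For a fixed model with $\sigma>0$, dominated convergence gives $s^2H(s)\to\sigma^2$ as $s\to0$. Hence $\pi_N(\{0\})=\sigma^2/(s_N^2H(s_N))\to1$, and $\Lambda$ is standard Gaussian white noise.

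Let $U_x=\eta_x^*/\|\phi\|_{L^2}$. Its correlations $\mathsf r(x)$ are absolutely summable by (9). Define $c_K>0$ by $\mathbb Ef(c_KU_0)=0$, and put $G_K=f(c_K\,\cdot)$. Then every subsequential limit in (18) equals
$$
v(a,K)=\frac{4\sum_{x\in\mathbb L}\operatorname{Cov}(G_K(U_0),G_K(U_x))}{\big(\mathbb E[U_0G_K'(U_0)]\big)^2},
$$
which does not involve $(b,\sigma,\nu)$. The Fourier transform of $\phi$ satisfies
$$
|\hat\phi(u)|^2=\frac{\big|\sum_la_le^{\mathrm iu\cdot o_l}\big|^2}{u_1^2+\theta_2^2u_2^4}. \tag{19}
$$
Integrating out $u_2$ in (T), or $u_1$ in (S), leaves $\theta_2$ only in a constant factor. So $\mathsf r$ is free of unknown parameters in these regimes.

All covariances in $v(a,K)$ are nonnegative. Gaussian integration by parts gives $\mathbb E[U_0G_K'(U_0)]=\mathbb E[(U_0^2-1)G_K(U_0)]$. The Cauchy–Schwarz inequality then shows that $v(a,K)\ge2$.

As $K\to\infty$, dominated convergence gives $c_K\to1$, $G_K(U_0)\to U_0^2-1$ in $L^2$, and $\mathbb E[U_0G_K'(U_0)]\to2$. For any even $G$, the Hermite expansion yields
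$$
\sum_x\operatorname{Cov}(G(U_0),G(U_x))\le\operatorname{Var}G(U_0)\sum_x\mathsf r(x)^2.
$$
Applying this to $G(u)=G_K(u)-(u^2-1)$ shows that $v(a,K)\to2\sum_x\mathsf r(x)^2$.

It remains to bring $\sum_x\mathsf r(x)^2$ close to one. Start from the filter $(1-z_1)^k$, or $(1-z_2)^{2k}$ in (S). Let $S$ be the spectral density of its limit field on the torus dual to $\mathbb L$, equipped with normalized Lebesgue measure. The function $S$ is bounded and even, and by (19) it is positive almost everywhere.

Now $S^{-1/2}\in L^4(S^2du)$. Choose cosine polynomials $Q$ with rational coefficients that converge to $S^{-1/2}$ in this space. Then $Q^2S\to1$ in $L^2$. Multiplying the starting filter by $Q$ and a monomial gives an admissible filter with spectral density $Q^2S$. For this filter, Parseval's identity yields
$$
\sum_x\mathsf r(x)^2=\frac{\int Q^4S^2}{\big(\int Q^2S\big)^2}\to1.
$$
So the infimum is $2$, even over rational filters and integer $K$.

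**(ii)** Take $\beta=2$ and $k=3$. Enumerate the pairs $(a,K)$ with $a$ rational and admissible and $K\in\mathbb N$. Write $\hat\kappa_l$ and $\hat v_l$ for the statistics of the $l$-th pair. Let $W_1,W_2,\dots$ be i.i.d. uniform on $[0,1]$ and independent of the data. For $J\in\mathbb N$, put
$$
\hat l=\operatorname*{arg\,min}_{l\le J}\big(|\hat v_l-2|+W_l/J\big),\qquad
T_J=\varsigma_m\sqrt{nm/\hat v_{\hat l}}\;(\hat\kappa_{\hat l}-\kappa).
$$
Fix $J$ and any sequence of models in $\mathcal M_J$. By Section 4.2, every subsequence has a further subsequence along which $\hat v_1,\dots,\hat v_J$ converge in probability to constants. The limiting criterion almost surely has no ties. With probability tending to one, $\hat l$ therefore equals a function of $W_1,\dots,W_J$ alone.

Conditioning on these variables, Theorem 1 gives $T_J\xrightarrow{d}\mathcal N(0,1)$. The sequence of models was arbitrary. Hence, for each fixed $J$, with $\Phi$ the standard normal distribution function,
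$$
\sup_{\mathcal M_J}\ \sup_u|\mathbb P(T_J\le u)-\Phi(u)|\to0.
$$
Let $J$ tend to infinity along the sequence of designs, so slowly that this supremum still tends to zero and the first $J$ estimators are defined. This choice depends on the designs only. Set $\tilde\kappa=\hat\kappa_{\hat l}$.

Now fix a model with $\sigma>0$. After deletion of its jumps of modulus above $J$, it eventually belongs to $\mathcal M_J$. The deletion affects the data with vanishing probability, so $T_J\xrightarrow{d}\mathcal N(0,1)$. For every fixed $l$, eventually
$$
|\hat v_{\hat l}-2|\le|\hat v_l-2|+1/J.
$$
By (i), $\hat v_{\hat l}\to2$ in probability. Slutsky's lemma completes the proof. $\square$

### 4.4 Proof of Proposition 3

For $\varphi\in L^2([0,1]^2)$, let
$$
\mathcal G\varphi(t,y)=\int g_{t-t'}(y,u)\varphi(t',u)\,dt'du,\qquad P\varphi=(\mathcal G\varphi(t_i,y_j))_{i,j}.
$$
The map $P$ is onto, since the range of $\mathcal G$ contains all smooth functions vanishing near $t=0$ and near the spatial boundary. The data are a $\mathcal N(0,\Sigma)$ vector, $\Sigma=PP^*$, multiplied coordinatewise by $\sigma e^{-\kappa y_j/2}$. The matrix $\Sigma$ is known.

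Fix a direction $e\in\mathbb R^2$, and put $w(y)=e_1y-e_2$ and $D=\operatorname{diag}(w(y_j))_{i,j}$. With $A=\Sigma^{-1/2}D\Sigma^{1/2}$, the information in direction $e$ is
$$
\tfrac18\|A+A^\top\|_F^2=\tfrac12\operatorname{tr}D^2+\tfrac18\|A-A^\top\|_F^2.
$$
The first term on the right equals $\frac{nm}2e^\top V_me$.

Since $w$ is affine, the product rule gives $w\,\mathcal G\varphi=\mathcal G(w\varphi+T\varphi)$, where $T=-2\theta_2e_1\partial_y\mathcal G$. The operator $T$ is compact. Indeed, it maps the $l$-th spatial sine mode to the $l$-th cosine mode through a compact Volterra operator in time, whose norm is $O(1/l)$.

The map $U=P^*\Sigma^{-1/2}$ is an isometry, and $DP=P(w+T)$. Hence $A=U^*(w+T)U$ and $A-A^\top=U^*(T-T^*)U$. The squared Frobenius norm of this matrix is at most the sum of the $nm$ largest squared singular values of $T-T^*$. By compactness, this sum is $o(nm)$. $\square$

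### 4.5 Proof of Corollary 4

Here $\varrho=\sqrt{\Delta_n}$. By (6), $|\bar p-p|\le C\|x\|$ and $|\partial_t^k(\bar p-p)|\le C\|x\|^{1-2k}$. Since the filter contains a $k$-th temporal difference,
$$
|\phi_N-\phi|\le C\varrho^2(1+\|x\|)^{1-2k},\qquad\text{so}\qquad
\|\phi_N\|_{L^\beta}=\theta_2^{(1/\beta-1)/2}\|\phi^1\|_{L^\beta}+O(\Delta_n).
$$
In case (a), let $\eta'$ be the Gaussian part of $\eta_{11}$, and write $\sigma_2=\sigma$. In case (b), let $\eta'$ be defined like $\eta_{11}$, but from the full stable noise. In both cases,
$$
\eta'\overset{d}{=}\sigma_\beta\,\varrho^{3/\beta}s_N^{-1}\|\phi_N\|_{L^\beta}\,S_\beta,
$$
and the scale factor is bounded away from zero and infinity.

Let $\omega_N'$ be the zero of $\omega\mapsto\mathbb Ef(e^{-\omega/2}\eta')$. By the definition of $\gamma_\beta$,
$$
2\log(s_N/\varrho)+\omega_N'=\log\sigma_0^2+(3/\beta-1)\log\Delta_n+\gamma_\beta+O(\Delta_n),
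$$
and $\Delta_n=o(N^{-1/2})$. The derivative of this map is bounded away from zero on compact sets, and both $\omega_N$ and $\omega'_N$ are bounded. Therefore
$$
|\omega_N-\omega_N'|\le C\,|\mathbb EF_N(\eta')-\mathbb EF_N(\eta_{11})|.
$$
It remains to show that the right-hand side is $o(N^{-1/2})$. In case (b), the estimate (15) bounds it by $C\varrho^{9/4}$, which suffices.

In case (a), $\int\phi_N=0$, so $\eta''=\eta_{11}-\eta'$ is a compensated Poisson integral independent of $\eta'$. The function $u\mapsto\mathbb EF_N(\eta'+u)$ is even and bounded, with bounded second derivative. The right-hand side is thus at most $C\,\mathbb E[1\wedge|\eta''|^2]$. Argue as at the start of Step 3, using $|e^{\mathrm iu}-1-\mathrm iu|\le2|u|^r$. This gives
$$
\mathbb E[1\wedge|\eta''|^2]\le C\int|\phi_N|^r\int|z|^r\nu_N(dz)\le C\varrho^3s_N^{-r}\le Cn^{-3(2-r)/4}.
$$
The last expression is $o(N^{-1/2})$ when $m=o(n^{2-3r/2})$. $\square$

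## References

- Basse-O'Connor, A., Lachièze-Rey, R. and Podolskij, M. (2017). Power variation for a class of stationary increments Lévy driven moving averages. *Ann. Probab.* 45.
- Bibinger, M. and Bossert, P. (2022). Efficient parameter estimation for parabolic SPDEs based on a log-linear model for realized volatilities. arXiv:2207.00357.
- Bibinger, M. and Trabs, M. (2020). Volatility estimation for stochastic PDEs using high-frequency observations. *Stochastic Process. Appl.* 130.
- Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10.
- Bossert, P. (2023). Parameter estimation for second-order SPDEs in multiple space dimensions. arXiv:2310.17828.
- Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *Ann. Statist.* 14.
- Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.
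- Chong, C. (2020). High-frequency analysis of parabolic stochastic PDEs. *Ann. Statist.* 48.
- Chong, C., Dalang, R. C. and Humeau, T. (2019). Path properties of the solution to the stochastic heat equation with Lévy noise. *Stoch. Partial Differ. Equ. Anal. Comput.* 7.
- Cialenco, I. and Huang, Y. (2020). A note on parameter estimation for discretely sampled SPDEs. *Stoch. Dyn.* 20.
- Hildebrandt, F. and Trabs, M. (2021). Parameter estimation for SPDEs based on discrete observations in time and space. *Electron. J. Stat.* 15.
- Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.
- Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* 1.
- Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.* 33.
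- Jacod, J. and Reiß, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.* 42.
- Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Ann. Probab.* 16.
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.
- Maller, R. and Mason, D. M. (2010). Small-time compactness and convergence behavior of deterministically and self-normalised Lévy processes. *Trans. Amer. Math. Soc.* 362.
- Pipiras, V. and Taqqu, M. S. (2003). Central limit theorems for partial sums of bounded functionals of infinite-variance moving averages. *Bernoulli* 9.
- Pruitt, W. E. (1981). The growth of random walks and Lévy processes. *Ann. Probab.* 9.
- Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press.
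- Schroers, D. (2024). Robust functional data analysis for stochastic evolution equations in infinite dimensions. arXiv:2401.16286.
- Tonaki, Y., Kaino, Y. and Uchida, M. (2026). Small noise asymptotics for linear parabolic SPDEs in two space dimensions with unknown damping factors. arXiv:2609.11162.
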